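# MATRIX FUNCTION CHARACTERIZATIONS OF POSITIVE DEFINITE MATRICES ON POLAR CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonsingular real symmetric matrix $A$ is known to be positive definite if and only if it is positive definite on a closed convex cone $K$ and $A^{-1}$ is positive semidefinite on the polar cone $K^\circ$. All real functions $g$ for which $g(A)$ can take the place of $A^{-1}$ are determined, both when $K$ is arbitrary and when $K$ is a nonnegative orthant of dimension at least three. The orthant admits more functions. For example, $A$ is positive definite if and only if $A$ is strictly copositive and $(A+\operatorname{sgn}A)^{-1}$ is copositive. More generally, an eigenvalue inequality decides whether positive definiteness of finitely many sign preserving functions of $A$, each on $K$ or on $K^\circ$, forces $A$ to be positive definite in every dimension. This is done for arbitrary closed convex cones, for self-dual cones and for orthants, and the three answers differ.

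AMS Subject Classifications: 15A63, 15B48, 15A16, 52A20

Key Words: Positive definite matrices, copositive matrices, convex cones, matrix functions

## 1. INTRODUCTION

A matrix $A$ is called positive definite (semidefinite) on a cone $K$ if $x^TAx>0$ ($\geq0$) for all nonzero $x$ in $K$. For $K=R^n_+$ this is strict copositivity (copositivity). By means of a conjugate decomposition of $R^n$, Han and Mangasarian [4, Theorem 3.6] proved the following result, which we state for symmetric matrices.

**1.1 Theorem** [4] Let $K$ be a closed convex cone in $R^n$ and let $A$ be a nonsingular real symmetric $n\times n$ matrix. Then $A$ is positive definite if and only if $A$ is positive definite on $K$ and $A^{-1}$ is positive semidefinite on the polar cone $K^\circ$.

We ask why the inverse should appear here. Would $A^{-3}$ serve as well, or a bounded function of $A$, or several functions of $A$ together? We answer this for one arbitrary function in place of the inverse, and for every finite family of the following kind.

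**1.2 Definition** (Test) A real function $f$ on $R\setminus\{0\}$ is *sign preserving* if $tf(t)>0$ for all $t\ne0$. A *test* consists of sign preserving functions $f_1,\dots,f_m$ and an integer $p$ with $0\le p\le m$. A nonsingular symmetric matrix $A$ *passes the test on* $K$ if $f_j(A)$ is positive definite on $K$ for $j\le p$, and on $K^\circ$ for $j>p$. The test is *valid* on $K$ if only positive definite matrices pass it on $K$.

A positive definite matrix passes every test, so each valid test characterizes positive definiteness. No continuity of the functions is assumed.

Theorem 1.1 is among the results on copositivity surveyed in [6], and its semidefinite companion was extended to Hilbert space by Gowda [3]. The other result closest to ours is due to Haynsworth and Hoffman [5]: a symmetric matrix is positive semidefinite on some self-dual cone if and only if its spectral radius is an eigenvalue. In our terms, [5] concerns one function, and [4] concerns two functions whose product is constant. The different question of whether a matrix function preserves copositivity is considered in [7].

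Section 2 relates definiteness on a cone to the existence of certain Gram matrices. In Theorem 3.1 we characterize the tests valid on all closed convex cones, on all self-dual cones, and on all orthants, in each case over all dimensions. The proof shows that every such test follows from Theorem 1.1 applied to a matrix of order $2mn$. Corollary 3.3 states that a finite set of odd powers gives a valid test on all orthants exactly when it contains two opposite exponents. Example 3.5 separates orthants from general self-dual cones.

In Section 4 we keep the exact form of Theorem 1.1 and replace only the inverse. Theorem 4.2 lists the replacements that work on every cone, and Theorem 4.3 lists those that work on $R^n_+$ for a given $n\ge3$. Among odd functions, the first list contains only the positive multiples of $1/t$. The second consists of all $g$ such that, on $(0,\infty)$, the function $1/g$ is positive, convex and strictly increasing and $tg(t)$ is nondecreasing.

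We close with our notation. All matrices are real. For symmetric $A$ with spectral projections $P_t$ we set $f(A):=\sum_tf(t)P_t$. The dual cone is
$$K^*:=-K^\circ=\{y\mid x^Ty\ge0,\ \forall x\in K\}.$$
Definiteness on $K^*$ and on $K^\circ$ are the same. The cone $K$ is *acute* if $K\subset K^*$ and *self-dual* if $K=K^*$. We write $M\preceq N$ if $N-M$ is positive semidefinite, $\rho$ for the spectral radius, $e$ for a vector of ones, and $\|\cdot\|$ for the 2-norm. If $N$ is symmetric and $D$ is a definite diagonal matrix, then $DN$ is similar to $\pm|D|^{1/2}N|D|^{1/2}$, and $\lambda_{\max}(DN)$ denotes its largest eigenvalue. A Gram matrix of nonnegative vectors is called *completely positive*. Such matrices form a closed convex cone with nonempty interior, whose dual under the trace inner product is the cone of symmetric copositive matrices [2].

## 2. CONES AND GRAM MATRICES

We first express definiteness on a cone through two points of the dual cone. Points of $R^{k+1}$ are written $(t,u)$ with $u\in R^k$.

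**2.1 Lemma** Let $L$ be a closed convex cone in $R^{k+1}$ and let $M=\operatorname{diag}(-\gamma,d_1,\dots,d_k)$ with $\gamma>0$. Consider the condition that for each $\epsilon=\pm1$ there is a point $(\epsilon,u)$ in $L^*$ with

$$(2.1)\qquad u_i=0\ \text{ whenever } d_i\le0,\qquad \gamma\sum_{d_i>0}u_i^2/d_i\le1 .$$

(a) If $M$ is positive semidefinite on $L$, the condition holds.

(b) If the condition holds and all $d_i\ge0$, then $M$ is positive semidefinite on $L$. If moreover all $d_i>0$ and the inequality in (2.1) is strict for both signs, then $M$ is positive definite on $L$.

**Proof** (a) For fixed $\epsilon$, the points $(\epsilon,u)$ satisfying (2.1) form a compact convex set. If this set misses $L^*$, separation [9, Section 11] gives $x=(t,v)$ in $L^{**}=L$ having a negative inner product with each of its points. Maximizing this inner product gives
$$\epsilon t+\Big(\gamma^{-1}\sum_{d_i>0}d_iv_i^2\Big)^{1/2}<0 .$$
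Hence $x^TMx<0$, a contradiction.

(b) Let $(t,v)\in L$ and choose $\epsilon$ with $\epsilon t=-|t|$. Then $|t|\le u^Tv$, and so
$$\gamma t^2\le\Big(\gamma\sum_{d_i>0}u_i^2/d_i\Big)\sum_id_iv_i^2 .$$
Both assertions follow, since $v=0$ implies $t=0$. $\square$

To apply the lemma to several functions of one matrix we use the following notion.

**2.2 Definition** Let $f_1,\dots,f_r$ be sign preserving and let $\mu<0$. A *$\mu$-system* is a finite list of positive numbers $\lambda_1,\dots,\lambda_k$, repetitions allowed, together with vectors $u_1,\dots,u_r$ in $R^k$ such that

$$(2.2)\qquad c_j:=|f_j(\mu)|\sum_{i=1}^k\frac{(u_j)_i^2}{f_j(\lambda_i)}<1,\qquad j=1,\dots,r.$$

Its Gram matrix is $G:=(u_j^Tu_l)$.

Given a $\mu$-system, put $A=\operatorname{diag}(\mu,\lambda_1,\dots,\lambda_k)$. By Lemma 2.1, $f_j(A)$ is positive definite on every closed convex cone whose dual contains $(1,u_j)$ and $(-1,u_j)$.

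The next lemma describes the obstruction to finding a system with a prescribed kind of Gram matrix. Its method, duality followed by diagonal scaling, is the one used by Špalek and Szegedy [10, Theorems 5.2 and 6.1] for the quantum adversary bound.

**2.3 Lemma** Let $f_1,\dots,f_r$ be sign preserving and put $F(t)=\operatorname{diag}(f_1(t),\dots,f_r(t))$. Let $\mu<0$, $\sigma=\pm1$ and $\varepsilon\in\{-1,1\}^r$. Let $\mathcal C$ be a closed convex cone of symmetric $r\times r$ matrices with nonempty interior. Assume that $\mathcal C^*$ consists of copositive matrices and is invariant under $N\mapsto SNS$ for positive diagonal $S$. If no $\mu$-system satisfies $G+\sigma\varepsilon\varepsilon^T\in\mathcal C$, then there is an $N$ in $\mathcal C^*$ with
$$\lambda_{\max}(F(\lambda)N)\le1\le\lambda_{\max}(\sigma F(\mu)N)\qquad\forall\lambda>0 .$$

**Proof** Consider the pairs $(G,c)$ arising in Definition 2.2 when the requirement $c_j<1$ is dropped. They form a convex cone, since lists can be concatenated and vectors scaled. By assumption this cone misses the nonempty open convex set
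$$\{(G,c)\mid G+\sigma\varepsilon\varepsilon^T\in\operatorname{int}\mathcal C,\ c_j<1\ \forall j\}.$$
Hence some nonzero functional $\operatorname{tr}(N_0G)-\alpha^Tc$, with $N_0$ symmetric, is nonpositive on the cone and nonnegative on the closure of this set. The latter property gives

$$(2.3)\qquad N_0\in\mathcal C^*,\qquad\alpha\ge0,\qquad-\sigma\varepsilon^TN_0\varepsilon\ge\sum_j\alpha_j .$$

Put $\beta_j=\alpha_j|f_j(\mu)|$. The former property, applied to lists of length one, gives
$$N_0\preceq\operatorname{diag}(\beta)F(\lambda)^{-1}\qquad\forall\lambda>0 .$$
If $\beta_j=0$, the positive semidefinite difference of the two sides has diagonal entry $-(N_0)_{jj}\le0$. Thus row $j$ of $N_0$ vanishes. In particular $\beta\ne0$, because the functional is nonzero.

Let $S$ be diagonal with entries $\beta_j^{-1/2}$ where $\beta_j>0$, and $1$ elsewhere. Then $N:=SN_0S$ lies in $\mathcal C^*$ and $N\preceq F(\lambda)^{-1}$, which is the first inequality. For $\xi_j:=\varepsilon_j\beta_j^{1/2}$, (2.3) gives
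$$-\sigma\xi^TN\xi=-\sigma\varepsilon^TN_0\varepsilon\ge\sum_j\alpha_j=\xi^T|F(\mu)|^{-1}\xi>0 .$$
Since $\sigma F(\mu)N=|F(\mu)|(-\sigma N)$, this proves the second inequality. $\square$

## 3. CHARACTERIZATION OF VALID TESTS

For a given test we set $f_{m+j}:=f_j$ and
$$F(t):=\operatorname{diag}(f_1(t),\dots,f_m(t)),\qquad\hat F(t):=\operatorname{diag}(f_1(t),\dots,f_{2m}(t)).$$

**3.1 Theorem** Let $f_1,\dots,f_m$ and $p$ be a test, and let the dimension $n$ range over all positive integers.

(a) The test is valid on all closed convex cones if and only if for each $\mu<0$ there is a nonzero symmetric $m\times m$ matrix $W$ with nonnegative entries such that

$$(3.1)\qquad\rho(F(\lambda)W)\le\rho(F(\mu)W)\qquad\forall\lambda>0,$$

and $W_{jl}=0$ unless $j\le p<l$ or $l\le p<j$.

(b) The test is valid on all self-dual cones if and only if the same holds without the restriction on the positions of the nonzero entries of $W$.

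(c) The test is valid on all orthants $R^n_+$ if and only if for each $\mu<0$ there is a nonzero symmetric copositive $2m\times2m$ matrix $N$ such that

$$(3.2)\qquad\lambda_{\max}(\hat F(\lambda)N)\le\lambda_{\max}(\hat F(\mu)N)\qquad\forall\lambda>0 .$$

**Proof** (Sufficiency) Suppose that $A$ passes the test on a cone $K\subset R^n$ of the class in question and has an eigenvalue $\mu<0$. In cases (a) and (b) put
$$N=\begin{bmatrix}0&W\\W&0\end{bmatrix}.$$
The eigenvalues of $\hat F(t)N$ are then those of $F(t)W$ and their negatives, so (3.2) holds in all three cases. A nonzero symmetric copositive matrix has nonnegative trace and hence a positive eigenvalue. Both sides of (3.2) are therefore positive, and we scale $N$ so that the right side equals $1$.

For each eigenvalue $t$ of $A$ we choose a nonsingular symmetric matrix $C_t$ with

$$(3.3)\qquad\hat F(t)\preceq C_t,\qquad N\preceq C_t^{-1}.$$

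For $t>0$ take $C_t=\hat F(t)$, which satisfies (3.3) by (3.2). For negative $t\ne\mu$ take $C_t=\delta I$ with $\delta>0$ small. For $t=\mu$ put $D=|\hat F(\mu)|^{1/2}$. The least eigenvalue of $DND$ is $-1$; let $\xi$ be a corresponding unit eigenvector. Then
$$C_\mu:=D\big(-\xi\xi^T+\delta(I-\xi\xi^T)\big)D$$
satisfies (3.3) for small $\delta>0$, and it has a negative eigenvalue.

Let $C:=\sum_tC_t\otimes P_t$, where the $P_t$ are the spectral projections of $A$. Then $C$ is nonsingular and is not positive definite. By (3.3),
$$C\succeq\operatorname{diag}(f_1(A),\dots,f_{2m}(A)),\qquad C^{-1}\succeq N\otimes I .$$
For $j\le m$ let $K_j=K_{m+j}$ be $K$ if $j\le p$, and $K^*$ otherwise. Since $A$ passes the test, $C$ is positive definite on $L:=K_1\times\dots\times K_{2m}$. For $y=(y_1,\dots,y_{2m})$ in $L^*$ we have
$$y^TC^{-1}y\ge\sum_{j,l}N_{jl}\,y_j^Ty_l\ge0 .$$
In cases (a) and (b), the last inequality holds because each term with $N_{jl}\ne0$ pairs a point of $K$ with a point of $K^*$. In case (c), it follows by applying copositivity of $N$ to each of the $n$ coordinates. Theorem 1.1 now implies that $C$ is positive definite, a contradiction.

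(Necessity) In cases (a) and (b), suppose that no $W$ exists for some $\mu<0$. Apply Lemma 2.3 with $r=m$, $\sigma=-1$ and $\varepsilon=e$. Take for $\mathcal C$ the symmetric matrices that are nonnegative in the positions where $W$ may be nonzero. Then $\mathcal C^*$ consists of the symmetric nonnegative matrices supported in these positions. By the Perron–Frobenius theorem, the conclusion of the lemma would supply a $W$. Hence there is a $\mu$-system with $u_j^Tu_l\ge1$ in all these positions.

Put

$$(3.4)\qquad A=\operatorname{diag}(\mu,\lambda_1,\dots,\lambda_k),\qquad x_j^\pm=(\pm1,u_j).$$

For each such position $(j,l)$, both points $x_j^\pm$ have nonnegative inner products with both points $x_l^\pm$.

In case (a), let $K$ be the cone generated by the $x_l^\pm$ with $l>p$, so that $K=\{0\}$ if $p=m$. Then $x_j^\pm\in K^*$ for $j\le p$. By Lemma 2.1(b), $A$ passes the test on $K$.

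In case (b), Zorn's lemma places all the $x_j^\pm$ in a maximal set $K$ with pairwise nonnegative inner products. Then $K\subset K^*$, and maximality gives $K=K^*$ (compare [1]). Thus $K$ is a self-dual closed convex cone, and again $A$ passes the test on it.

In case (c), suppose that no $N$ exists for some $\mu<0$. Apply Lemma 2.3 with $r=2m$, $\sigma=1$, $\varepsilon=(e,-e)$ and $\mathcal C$ the completely positive cone. We obtain a $\mu$-system for which the points $x_j=(\varepsilon_j,u_j)$ have the same Gram matrix as some nonnegative vectors $y_j$ in $R^n$. By appending zero coordinates to the $y_j$, or to the $u_j$ with $\lambda_i=1$, we may assume that $n=k+1$. There is then an orthogonal $U$ with $Ux_j=y_j$ for all $j$.

The self-dual cone $K=U^TR^n_+$ contains $(1,u_j)$ and $(-1,u_{m+j})$ for $j\le m$. By Lemma 2.1(b), $A=\operatorname{diag}(\mu,\lambda_1,\dots,\lambda_k)$ passes the test on $K$. Hence $UAU^T$ passes it on $R^n_+$. $\square$

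For many tests the simpler condition (3.1) also decides validity on orthants.

**3.2 Corollary** Suppose that $m\le2$, or that every $f_j$ is unbounded on $(0,\infty)$. Then the test is valid on all orthants if and only if it is valid on all self-dual cones.

**Proof** Orthants are self-dual, which gives one implication. If the test fails on some self-dual cone, the preceding proof provides a $\mu$-system with $G_{jl}\ge1$ for all $j,l$. It suffices to arrange that the points $x_j^\pm$ of (3.4) have a completely positive Gram matrix, for then the construction in case (c) applies.

For $m\le2$ this is automatic, because a positive semidefinite matrix of order at most four with nonnegative entries is completely positive [8].

Now let the $f_j$ be unbounded. For each $j$, append a coordinate in which only $u_j$ is nonzero. Choosing the new $\lambda_i$ with $f_j(\lambda_i)$ sufficiently large, we can increase $G_{jj}$ by any amount while retaining (2.2). We may thus assume that the nonnegative matrix $G-ee^T$ is diagonally dominant. It is then a nonnegative combination of matrices $ww^T$, where $w$ is a coordinate vector or a sum of two such vectors. Hence it is the Gram matrix of nonnegative vectors $w_j$. The points $x_j^+$ and $x_j^-$ now have the same Gram matrix as $(\sqrt2,0,w_j)$ and $(0,\sqrt2,w_j)$. $\square$

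**3.3 Corollary** Let $k_1,\dots,k_m$ be odd integers. Strict copositivity of $A^{k_1},\dots,A^{k_m}$ implies positive definiteness for nonsingular symmetric $A$ of every order if and only if $k_j+k_l=0$ for some $j,l$.

**Proof** (Sufficiency) Apply Theorem 1.1 to $A^{k_j}$.

(Necessity) Corollary 3.2 and Theorem 3.1(b) provide a matrix $W$ for $\mu=-1$. If $W_{jl}>0$, then
$$\rho(F(\lambda)W)=\|F(\lambda)^{1/2}WF(\lambda)^{1/2}\|\ge W_{jl}\lambda^{(k_j+k_l)/2}.$$
By (3.1) this is bounded on $(0,\infty)$, so $k_j+k_l=0$. $\square$

The relation $f_1f_2=1$ between a matrix and its inverse is the case $m=2$ of the following.

**3.4 Corollary** Odd sign preserving functions satisfying
$$\sum_{j=1}^m\frac{f_j(\lambda)}{1+f_j(\lambda)}=1\qquad\forall\lambda>0$$
form a valid test on every self-dual cone.

**Proof** Take $W=ee^T-I$. The positive vector with entries $f_j(\lambda)/(1+f_j(\lambda))$ is fixed by the nonnegative matrix $F(\lambda)W$. Hence $\rho(F(t)W)=1$ for $t>0$, and by oddness also for $t<0$. Theorem 3.1(b) applies. $\square$

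The next example shows that the hypothesis of Corollary 3.2 cannot be omitted, even for $m=3$.

**3.5 Example** For $\delta>0$ let
$$(f_1,f_2,f_3)(t)=\begin{cases}(-1,-1,-1),&t<0,\\(1+\delta)(\tfrac12,\tfrac14,\tfrac83),&0<t\le1,\\(1+\delta)(2,4,\tfrac13),&t>1.\end{cases}$$
Take $\lambda_1=1$, $\lambda_2=2$ and
$$u_1=(a/2,2b),\qquad u_2=(a/4,4b),\qquad u_3=(a,b),\qquad a^2=\tfrac43,\quad b^2=\tfrac16 .$$
Then $c_j=1/(1+\delta)$ and $u_j^Tu_l\ge1$ for all $j,l$. By the construction following (3.4), the test fails on some self-dual cone. We claim that it is valid on all orthants when $\delta$ is sufficiently small.

Suppose that a matrix with a negative eigenvalue passes the test on an orthant. Apply Lemma 2.1(a) in an orthonormal eigenbasis, and delete the zero coordinates belonging to the other negative eigenvalues. This gives six points $x_j=(1,u_j)$ and $y_j=(-1,v_j)$ with a completely positive Gram matrix and

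$$(3.5)\qquad u_j^TD_j^{-1}u_j\le1+\delta,\qquad v_j^TD_j^{-1}v_j\le1+\delta .$$

Here
$$D_1=\operatorname{diag}(\tfrac12I,2I),\qquad D_2=D_1^2,\qquad D_3^{-1}=\tfrac12(D_1+D_2),$$
and the two blocks correspond to the eigenvalues in $(0,1]$ and in $(1,\infty)$.

Suppose that this happens for a sequence $\delta\to0$. In each block the $6\times6$ Gram matrices of the $u_j,v_j$ are bounded. Pass to convergent subsequences and realize the two limits by vectors. Since the completely positive cone is closed, we obtain six points as above with $\delta=0$.

From $x_j^Ty_3\ge0$ we have $u_j^Tv_3\ge1$. Hence (3.5) gives
$$\sum_{j=1}^2(u_j-D_jv_3)^TD_j^{-1}(u_j-D_jv_3)\le2-4+2=0 .$$
Equality holds throughout, so $u_j=D_jv_3$ and $v_3^TD_jv_3=1$ for $j=1,2$. In the same way $v_j=D_ju_3$ and $u_3^TD_ju_3=1$. Since $D_2=D_1^2$, both $u_1$ and $v_1$ are unit vectors. As $u_1^Tv_1\ge1$, they are equal. It follows that $u_3=v_3$ and $u_2=v_2$.

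The equations $v_3^TD_jv_3=1$ show that the two blocks of $v_3$ have squared norms $\frac43$ and $\frac16$. Consequently
$$x_1-y_1=x_3-y_3,\qquad x_1^Ty_1=0,\qquad x_2^Ty_3=0,\qquad x_2^Ty_1=\tfrac12 .$$
These relations persist when the six points are realized as nonnegative vectors. The first two then imply $y_1\le y_3$ componentwise, which contradicts the last two. This proves the claim.

## 4. REPLACEMENT OF THE INVERSE BY A SINGLE FUNCTION

We return to the form of Theorem 1.1, in which the second matrix need only be semidefinite on the polar cone.

**4.1 Definition** A function $g:R\setminus\{0\}\to R$ *replaces the inverse on* $K$ if Theorem 1.1 holds for that $K$, and all nonsingular symmetric $A$, with $g(A)$ in place of $A^{-1}$.

Both theorems below involve the sign condition

$$(4.1)\qquad g(\mu)<0\le g(\lambda)\qquad\text{for all }\mu<0<\lambda .$$

**4.2 Theorem** A function $g$ replaces the inverse on all closed convex cones, of all dimensions, if and only if (4.1) holds and $\lambda g(\lambda)\le\mu g(\mu)$ for all $\mu<0<\lambda$.

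**Proof** (Necessity) The cone $\{0\}$ in $R^1$ gives (4.1). If $\lambda g(\lambda)>\mu g(\mu)$, put
$$\tau=(|g(\mu)|/g(\lambda))^{1/2},\qquad K=\{(t,v)\in R^2\mid |t|\le\tau v\}.$$
The indefinite matrix $A=\operatorname{diag}(\mu,\lambda)$ is positive definite on $K$, and $g(A)$ is positive semidefinite on $K^*=\{(t,v)\mid\tau|t|\le v\}$.

(Sufficiency) If $A$ is positive definite, then $g(A)\succeq0$. Otherwise let $c>0$ be the minimum of $\mu g(\mu)$ over the negative eigenvalues of $A$. Then $g(A)\preceq cA^{-1}$, so by Theorem 1.1 the two cone conditions cannot both hold. $\square$

On the orthant, the comparison with $c/t$ gives way to a convexity condition.

**4.3 Theorem** Let $n\ge3$, and put $h=1/|g|$, with $h=\infty$ where $g=0$. Then $g$ replaces the inverse on $R^n_+$ if and only if (4.1) holds and, for every $s>0$:

(i) $h(\lambda)/\lambda\ge h(-s)/s$ for $0<\lambda\le s$;

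(ii) $h(\lambda)>h(-s)$ for $\lambda>s$;

(iii) $\theta h(\lambda_1)+(1-\theta)h(\lambda_2)\ge h(-s)$ whenever $0<\lambda_1<s<\lambda_2$ and $s=\theta\lambda_1+(1-\theta)\lambda_2$.

Such a function replaces the inverse on every acute closed convex cone, of any dimension.

**Proof** (Necessity) The matrix $\lambda I$ shows that $g(\lambda)\ge0$ for $\lambda>0$. A counterexample of order two or three can therefore be enlarged to order $n$ by adjoining an identity block. After an orthogonal change of coordinates, we may also use any cone generated by an orthogonal basis in place of the orthant.

Let $\lambda>s>0$. The $2\times2$ matrix $A$ with eigenvalues $\lambda,-s$ and respective eigenvectors $(1,1),(1,-1)$ has positive entries. Moreover
$$2x^Tg(A)x=g(\lambda)(x_1+x_2)^2+g(-s)(x_1-x_2)^2 .$$
This is nonnegative on $R^2_+$ if $g(\lambda)+g(-s)\ge0$. Hence $g(-s)<-g(\lambda)$, which proves (4.1) and (ii).

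Suppose that (i) fails. Define $\tau,\tau'>0$ by
$$\tau^2=h(\lambda)/h(-s)<\lambda/s\le1,\qquad\tau^2+\tau'^2=1 .$$
Let $K$ be generated by the orthogonal vectors $(1,\tau,\tau')$, $(-1,\tau,\tau')$ and $(0,\tau',-\tau)$. Let $A=\operatorname{diag}(-s,\lambda,\Lambda)$, with $\Lambda$ so large that $s(\tau^2/\lambda+\tau'^2/\Lambda)<1$. Lemma 2.1(b), applied to the first two generators, shows that $A$ is positive definite on $K$. The points $(\pm1,1/\tau,0)$ have nonnegative inner products with all three generators, so they lie in $K^*=K$. Applied to these points, the lemma shows that $g(A)$ is positive semidefinite on $K$. This is a counterexample.

Suppose that (iii) fails. After decreasing $\theta$ slightly we have
$$\bar\lambda:=\theta\lambda_1+(1-\theta)\lambda_2>s,\qquad\theta h(\lambda_1)+(1-\theta)h(\lambda_2)<h(-s).$$
Put
$$\omega=(\sqrt\theta,\sqrt{1-\theta}),\qquad\omega'=(-\sqrt{1-\theta},\sqrt\theta),\qquad u=(\lambda_1\sqrt\theta,\lambda_2\sqrt{1-\theta})/\bar\lambda .$$
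Let $A=\operatorname{diag}(-s,\lambda_1,\lambda_2)$, and let $K$ be generated by the orthogonal vectors $(1,\omega)$, $(-1,\omega)$ and $(0,\omega')$. Lemma 2.1(b), applied to $(\pm1,\omega)$, shows that $g(A)$ is positive definite on $K$. Since $u^T\omega=1$ and $u^T\omega'>0$, the points $(\pm1,u)$ lie in $K^*$. Since $s\sum_iu_i^2/\lambda_i=s/\bar\lambda<1$, the matrix $A$ is also positive definite on $K$. This is again a counterexample.

(Sufficiency) Let $K$ be acute. If $A$ is positive definite, both cone conditions hold by (4.1). Suppose that both hold for a matrix $A$ with a negative eigenvalue. In an orthonormal eigenbasis write $A=\operatorname{diag}(-s,\lambda_1,\dots,\lambda_k)$ with $s>0$.

Apply Lemma 2.1(a) to $g(A)$ and $K^*$. We obtain points $(1,u)$ and $(-1,v)$ in $K$, where $u$ and $v$ are supported on
$$T:=\{i\mid g(\lambda_i)>0\}.$$
By (4.1), $\lambda_i>0$ for $i\in T$. Acuteness gives $u^Tv\ge1$, so one of the two vectors, say $u$, has norm at least one. Using (2.1) and the positive definiteness of $A$ on $K$, we have

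$$(4.2)\qquad\sum_{i\in T}u_i^2\ge1,\qquad\sum_{i\in T}\lambda_iu_i^2>s,\qquad\sum_{i\in T}h(\lambda_i)u_i^2\le h(-s).$$

Let $q$ be the least of the numbers
$$\frac{h(-s)}s,\qquad\frac{h(\lambda_i)-h(-s)}{\lambda_i-s}\quad(i\in T,\ \lambda_i>s).$$
Then $q>0$ by (ii), and $b:=h(-s)-qs\ge0$. We claim that
$$h(\lambda_i)\ge b+q\lambda_i\qquad\forall i\in T .$$
For $\lambda_i>s$ this holds by the choice of $q$, and for $\lambda_i=s$ it follows from (i). For $\lambda_i<s$ it follows from (i) if $q=h(-s)/s$, and from (iii) otherwise. Now (4.2) gives
$$h(-s)\ge b\sum_{i\in T}u_i^2+q\sum_{i\in T}\lambda_iu_i^2>b+qs=h(-s),$$
a contradiction. $\square$

For odd $g$ we have $h(-s)=h(s)$, and the conditions take a simple form.

**4.4 Corollary** Let $n\ge3$. An odd function $g$ replaces the inverse on $R^n_+$ if and only if, on $(0,\infty)$, the function $g$ is positive, $1/g$ is convex and strictly increasing, and $tg(t)$ is nondecreasing.

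The choices $1/g(\lambda)=1+\lambda$ and $1/g(\lambda)=(1+\lambda^2)^{1/2}$ give two bounded replacements for the inverse.

**4.5 Corollary** For a nonsingular symmetric matrix $A$ the following are equivalent:

(a) $A$ is positive definite.

(b) $A$ is strictly copositive and $(A+\operatorname{sgn}A)^{-1}$ is copositive.

(c) $A$ is strictly copositive and $(\operatorname{sgn}A)(I+A^2)^{-1/2}$ is copositive.

By Theorem 4.3, the test $f_1(t)=t$, $f_2(t)=1/(t+\operatorname{sgn}t)$, $p=1$ is valid on all self-dual cones. It does not satisfy Theorem 3.1(a), because there $\rho(F(t)W)^2$ is a positive multiple of $|t|/(1+|t|)$. Together with Example 3.5, this shows that the three classes of tests in Theorem 3.1 are distinct.

The additional replacements available on the orthant are never rational.

**4.6 Corollary** Let $g$ be a rational function without nonzero real poles. If $g$ replaces the inverse on $R^n_+$ for some $n\ge3$, then it does so on all closed convex cones.

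**Proof** By (4.1), $g$ is not identically zero, so $g(\lambda_0)>0$ for some $\lambda_0>0$. Condition (ii) gives $g(-s)<-g(\lambda_0)$ for $0<s<\lambda_0$. Since $g\ge0$ on $(0,\infty)$, it has no finite limit at $0$. It therefore has a pole there, and $h(\lambda_1)\to0$ as $\lambda_1\downarrow0$. Taking this limit in (iii) extends (i) to all $\lambda>0$, which is the inequality of Theorem 4.2. $\square$

Finally, one matrix of order three shows that no other negative odd power can replace the inverse.

**4.7 Example** Let
$$A=\begin{bmatrix}5&17&-8\\17&5&-8\\-8&-8&14\end{bmatrix}.$$
Its eigenvalues are $-12$, $6$ and $30$, with eigenvectors $a=(1,-1,0)$, $b=(1,1,2)$ and $c=(1,1,-1)$. It is strictly copositive, because
$$x^TAx=5(x_1+x_2)^2-16(x_1+x_2)x_3+14x_3^2+24x_1x_2$$
and $5\cdot14>8^2$. For odd $k\ge3$,
$$6^kA^{-k}=\tfrac16bb^T-\tfrac12\,2^{-k}aa^T+\tfrac13\,5^{-k}cc^T ,$$
and every entry of this matrix is at least $\frac16-\frac1{16}-\frac1{375}>0$. Thus $A,A^{-3},A^{-5},\dots$ are all strictly copositive, although $A$ is indefinite.
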